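# A SHARP EXPONENTIAL LOWER BOUND FOR BLACK-BOX FORWARD-BACKWARD METHODS WITH A FIXED STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in(\mathcal A+\mathcal B)x$ in an infinite-dimensional Hilbert space, for methods that see the operators only through the forward-backward map with one fixed step size. Inertial, alternated inertial, Mann and Halpern iterations of this map are of this kind. Let $\mathcal B$ be maximal monotone and strongly monotone, and let $\mathcal A$ satisfy the cocoercivity inequality with an exponent $q>2$ in place of $2$. We prove that, from a bounded initial distance, the worst-case number of evaluations needed to come within $\varepsilon$ of the solution is $\exp(\Theta(\varepsilon^{-(1-2/q)}))$. The lower bound holds for deterministic and randomized methods, and a mean value iteration attains it. The cost drops to a polynomial in $1/\varepsilon$ if the step size may depend on $\varepsilon$, or if $\mathcal A$ may be evaluated separately. For Hölder continuous monotone $\mathcal A$ we obtain exponential lower and upper bounds with different exponents.

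2020 *Mathematics Subject Classification.* 47H05, 47J25, 65J15, 68Q17.

*Key words and phrases.* Forward-backward method; inertial technique; cocoercivity; oracle complexity; rate of strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $\mathcal A\colon\mathcal H\to\mathcal H$ a monotone operator and $\mathcal B\colon\mathcal H\to2^{\mathcal H}$ a maximal monotone operator. This paper concerns the cost of solving the monotone inclusion problem

$$\text{find } p^*\in\mathcal H\quad\text{such that}\quad 0\in(\mathcal A+\mathcal B)p^*. \tag{1.1}$$

For every step size $\lambda>0$, the solutions are the fixed points of the forward-backward map

$$T_\lambda=(I+\lambda\mathcal B)^{-1}(I-\lambda\mathcal A) \tag{1.2}$$

of Lions and Mercier [8] and Passty [18]. If a solution exists, $\mathcal A$ is $\beta$-cocoercive and $\lambda<2\beta$, then the iterates of $T_\lambda$ converge weakly. Without cocoercivity they may diverge.

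### 1.1. Some methods without cocoercivity

There are two usual remedies. The first is to use values of $\mathcal A$ outside the map (1.2). Tseng [20] corrects each step as follows:

$$y_n=T_{\lambda_n}x_n,\qquad x_{n+1}=y_n-\lambda_n(\mathcal Ay_n-\mathcal Ax_n). \tag{1.3}$$

The projection and contraction method of Zhang and Wang [23] and the reflected method of Malitsky and Tam [11] also use such values. So do the anchored methods of Cai, Oikonomou and Zheng [3], which reach the optimal residual $O(1/N)$ for Lipschitz $\mathcal A$. The second remedy is to let the step size become small, together with averaging [18] or regularization (see [4] for a recent analysis).

### 1.2. Some methods with inertial steps

Inertial methods apply $T_\lambda$ at an extrapolated point [9]. Alternated inertia extrapolates at every second step only [6, 14]. Okeke and Bello [16] combine it with a correction and a self-adaptive, nonincreasing step size:

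$$\begin{cases} w_n=x_n\ \ (n\text{ even}),\qquad w_n=x_n+\alpha_n(x_n-x_{n-1})\ \ (n\text{ odd}),\\ y_n=T_{\lambda_n}w_n,\qquad d_n=w_n-y_n-\lambda_n(\mathcal Aw_n-\mathcal Ay_n),\\ v_n=w_n-\gamma\eta_nd_n,\qquad x_{n+1}=(1-\theta_n-\beta_n)x_n+\theta_nv_n. \end{cases} \tag{1.4}$$

They obtain strong convergence for monotone Lipschitz $\mathcal A$ whose Lipschitz constant is unknown. The inertia, averaging and anchoring in (1.4) treat the forward-backward map as a black box. The correction and the step size update do not. This suggests a question.

*If the correction and the step size update are both removed, can any form of inertia, averaging or anchoring go beyond cocoercivity, and at what cost?*

We answer it for strongly monotone $\mathcal B$ and for operators satisfying

$$\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\beta\|\mathcal Ax-\mathcal Ay\|^q\qquad\text{for all }x,y\in\mathcal H. \tag{1.5}$$

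For $q=2$ this is cocoercivity. For $q>2$ it is the inequality satisfied by $\frac1{q-1}$-Hölder gradients of convex functions [1, Chapter 18].

Let $q>2$, let $\lambda$ be fixed, and let $\mathcal H$ be infinite-dimensional. We show that, from a bounded initial distance, the best worst-case error after $N$ evaluations of $T_\lambda$ has the exact order

$$(\log N)^{-q/(q-2)}.$$

Thus strong convergence is still possible, but every black-box method is exponentially slow in the worst case. Either remedy of Section 1.1, suitably used, restores a polynomial cost (Proposition 5.3).

The closest lower bounds known to us are of two kinds. Park and Ryu [17] determine the exact black-box complexity for nonexpansive maps and contractions; see [2] for Halpern iterations of Lipschitz maps. Hirsch, Papadimitriou and Vavasis [5] prove exponential bounds for general Lipschitz maps, with no monotone problem behind them. Our exponential bound holds although the underlying inclusion is strongly monotone and solvable with polynomially many evaluations of the two operators. Skew backward operators also appear in Shehu's example [19] for the step size limit of the reflected method.

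Several tools are borrowed. Hiding a chain of directions by a random rotation is a standard technique [15, 21]. Lemma 4.1 adapts the dyadic argument behind the logarithmic bound for triangular truncation [7]. The upper bound is a mean value iteration in the sense of Mann [12], with weights taken from fractional differences [10]. Its analysis draws on the stability sector of fractional dynamics [13] and on multipliers of Zames–Falb type [22].

## 2. Preliminaries

From now on $\mathcal H$ is separable and infinite-dimensional. We write $P_r$ for the projection onto the closed ball of radius $r$ about $0$, and $P_E$ for the projection onto a closed subspace $E$. An operator $\mathcal A\colon\mathcal H\to\mathcal H$ is called

(i) *$(q,\beta)$-cocoercive* if (1.5) holds;

(ii) *$(\alpha,H)$-Hölder* if $\|\mathcal Ax-\mathcal Ay\|\le H\|x-y\|^\alpha$ for all $x,y$.

By the Cauchy–Schwarz inequality, (i) implies (ii) with $\alpha=1/(q-1)$ and $H=\beta^{-\alpha}$. An operator $\mathcal B$ is *$\sigma$-strongly monotone* if $\mathcal B-\sigma I$ is monotone.

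We use the following standard facts [1]. The maps $P_r$ and $I-P_r$ are firmly nonexpansive. A continuous monotone operator defined on all of $\mathcal H$ is maximal monotone, and so is its sum with a maximal monotone operator. A maximal monotone operator that is strongly monotone has exactly one zero.

**Lemma 2.1.** *Let finitely many concentric spheres divide $\mathcal H$ into closed regions. If a map on $\mathcal H$ is monotone, or $L$-Lipschitz, on each region, then it has the same property on $\mathcal H$.*

*Proof.* The spheres cut any segment into finitely many subsegments, each contained in one region. Add the inequalities for these subsegments. For monotonicity, first divide each inequality by the length of its subsegment. □

**Lemma 2.2.** *Let $\mathcal A$ be monotone and put $W=I+\lambda\mathcal A$.*

(i) *Let $\mathcal B$ be maximal monotone and $\sigma$-strongly monotone, let $p^*$ solve (1.1), and put $\tau=\min\{1/4,\lambda\sigma/2\}$. For $z=x-p^*$, $u=x-T_\lambda x$ and $w=Wx-Wp^*$,*

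$$\langle u,w\rangle\ge\tfrac12\|u\|^2+\tau\langle z,w\rangle,\qquad\langle z,w\rangle\ge\|z\|^2. \tag{2.1}$$

(ii) *If $\mathcal A$ is $(q,\beta)$-cocoercive with $q\ge2$, then*

$$\|Wx-Wy\|^2\le\Lambda\eta^{-\kappa}\big(\langle Wx-Wy,x-y\rangle+\eta\big)\qquad(x,y\in\mathcal H,\ 0<\eta\le1) \tag{2.2}$$

*with $\kappa=1-2/q$ and $\Lambda=2+\lambda^2(\lambda\beta)^{-2/q}$. If $\mathcal A$ is $(\alpha,H)$-Hölder with $0<\alpha<1$, then (2.2) holds with $\kappa=1-\alpha$ and $\Lambda=2+\lambda^2H^2$.*

*Proof.* (i) Put $a=w-z$, so that $\langle a,z\rangle\ge0$. We have $u-\lambda\mathcal Ax\in\lambda\mathcal B(T_\lambda x)$ and $-\lambda\mathcal Ap^*\in\lambda\mathcal Bp^*$. Hence $\langle u-a,z-u\rangle\ge\lambda\sigma\|z-u\|^2$, that is,

$$\langle u,w\rangle\ge\|u\|^2+\lambda\sigma\|z-u\|^2+\langle a,z\rangle.$$

It remains to use $\frac12\|u\|^2+\lambda\sigma\|z-u\|^2\ge\tau\|z\|^2$.

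(ii) Put $t=\langle Wx-Wy,x-y\rangle$. Then $\|Wx-Wy\|^2\le2t+\lambda^2\|\mathcal Ax-\mathcal Ay\|^2$. In the first case $t\ge\lambda\beta\|\mathcal Ax-\mathcal Ay\|^q$, and in the second we use $t\ge\|x-y\|^2$. In both cases

$$\lambda^2\|\mathcal Ax-\mathcal Ay\|^2\le(\Lambda-2)t^{1-\kappa}\le(\Lambda-2)\eta^{-\kappa}(t+\eta).\qquad\square$$

Let $V$ be the delay $(Vz)_n=z_{n-1}$ on $\ell^2(\mathbb Z;\mathcal H)$. For $0<\rho<1$ and $0<\nu\le\frac12$, put

$$D^\nu=(I-\rho V)^\nu=I-\sum_{k\ge1}c_kV^k,\qquad c_k=\rho^k\Big|\binom\nu k\Big|,\qquad c_0=(1-\rho)^\nu.$$

Then $\sum_{k\ge0}c_k=1$. The symmetric part of the form $\langle D^\nu z,w\rangle$ is

$$\mathcal E_\nu(z,w)=c_0\langle z,w\rangle+\frac12\sum_{k\ge1}c_k\langle z-V^kz,w-V^kw\rangle. \tag{2.3}$$

We write $\mathcal E_\nu(z)=\mathcal E_\nu(z,z)$.

**Lemma 2.3.** (i) $|\langle D^\nu z,w\rangle-\mathcal E_\nu(z,w)|\le2\nu\sqrt{\mathcal E_\nu(z)\mathcal E_\nu(w)}$.

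(ii) *If $z_n=z'_n$ for $n<m$ and $z_n=0$ for $n\ge m$, then $\mathcal E_\nu(z)\le2\mathcal E_\nu(z')$.*

*Proof.* The Fourier symbol of $D^\nu$ is $\omega^\nu$, where $\omega(t)=1-\rho e^{-it}$, and that of $\mathcal E_\nu$ is $\operatorname{Re}\omega^\nu$. Since $\operatorname{Re}\omega>0$, we have $|\arg\omega^\nu|\le\pi\nu/2$. As $\nu\le\frac12$, this gives

$$|\operatorname{Im}\omega^\nu|\le2\nu\operatorname{Re}\omega^\nu,\qquad|\omega|^\nu\le\sqrt2\operatorname{Re}\omega^\nu. \tag{2.4}$$

Part (i) follows from Parseval's identity and the Cauchy–Schwarz inequality. In (ii), the sequences $D^\nu z$ and $D^\nu z'$ agree for $n<m$. Therefore $\mathcal E_\nu(z)=\langle D^\nu z',z\rangle\le\sqrt{2\mathcal E_\nu(z')\mathcal E_\nu(z)}$. □

## 3. Main result

Fix $q\ge2$ and $\beta,\sigma,\lambda,R>0$. These constants are known to the method. We first describe the problems, and then the methods.

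**Assumptions 3.1.**

(a) *$\mathcal A$ is $(q,\beta)$-cocoercive.*

(b) *$\mathcal B$ is maximal monotone and $\sigma$-strongly monotone.*

(c) *The solution $p^*$ of (1.1) satisfies $\|p^*\|\le R$.*

**Assumptions 3.2.** *A black-box method with $N$ evaluations draws a random seed $\xi$, forms*

$$x_n=\Phi_n(\xi,T_\lambda x_1,\dots,T_\lambda x_{n-1}),\qquad n=1,\dots,N+1,$$

*and returns $x_{N+1}$. The $\Phi_n$ are arbitrary measurable maps into $\mathcal H$. Neither they nor the law of $\xi$ depend on $(\mathcal A,\mathcal B)$.*

Let $\mathcal N(\varepsilon)$ be the least $N$ for which some such method achieves $\|x_{N+1}-p^*\|\le\varepsilon$ with probability at least $2/3$ on every problem satisfying Assumptions 3.1.

The upper bound comes from the following deterministic method. Here $\tau,\kappa,\Lambda$ are the constants of Lemma 2.2.

**Algorithm 3.3.**

**Initialization:** Given $\varepsilon\in(0,1]$, put

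$$\eta=\tau\varepsilon^2/24,\qquad\Lambda_0=\Lambda\eta^{-\kappa},\qquad K=8^{1/(1-\kappa)}.$$

Let $J$ be the least integer with $4^J\ge56K^2\Lambda_0/\tau$, and put

$$\nu_j=2^{j-J-1}\ \ (0\le j\le J),\qquad\rho=1-\Big(\frac\tau{4K}\Big)^{1/\nu_0},\qquad m=\Big\lceil\frac{96\Lambda_0K^{2J}R^2}{\tau^2\varepsilon^2(1-\rho)}\Big\rceil.$$

Define positive weights $\gamma_k$ and their sum $\gamma$ by

$$\Psi(\zeta):=\sum_{j=0}^JK^j(1-\rho\zeta)^{\nu_j}=\Psi(0)-\sum_{k\ge1}\gamma_k\zeta^k,\qquad\gamma=\sum_{k\ge1}\gamma_k.$$

Set $x_n=0$ for $n\le0$.

**Iterative Steps:**

*Step 1.* For $n=0,\dots,m-2$, compute

$$x_{n+1}=\frac1\gamma\Big(T_\lambda x_n-x_n+\sum_{k\ge1}\gamma_kx_{n+1-k}\Big). \tag{3.1}$$

*Step 2.* Return $\bar x=\frac1m\sum_{n=0}^{m-1}x_n$.

**Remark 3.4.** (a) Assumptions 3.2 cover (1.4) with $\lambda_n\equiv\lambda$ and $v_n$ replaced by $y_n$. The parameters $\alpha_n,\theta_n,\beta_n$ may depend in any measurable way on the observed points. Multi-step inertia, Anderson acceleration and restarts are also covered. Queries need not lie in the span of earlier answers. The full method (1.4) is not covered.

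(b) Since $\gamma_1\ge K^J\rho/2\ge1$, the point (3.1) is a convex combination of $x_0,\dots,x_n$ and $T_\lambda x_n$. Its coefficients are fixed in advance. The purpose of Algorithm 3.3 is to show that the lower bound is sharp.

**Theorem 3.5.** *Let $q>2$. There are $c,C,\varepsilon_0>0$, depending only on $q,\beta,\sigma,\lambda,R$, such that*

$$\exp\big(c\,\varepsilon^{-(1-2/q)}\big)\le\mathcal N(\varepsilon)\le\exp\big(C\,\varepsilon^{-(1-2/q)}\big)\qquad(0<\varepsilon\le\varepsilon_0).$$

This follows from Theorems 4.4 and 4.5 below, together with Lemma 2.2(ii). The hard problems depend on $\varepsilon$, and they use a number of dimensions that grows with $1/\varepsilon$.

Running Algorithm 3.3 with $\varepsilon=1,\frac12,\frac13,\dots$ gives a strongly convergent sequence of outputs. Its error after a total of $N$ evaluations is $O((\log N)^{-q/(q-2)})$.

## 4. Convergence analysis

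For the lower bound we construct two problems whose solutions are far apart. Near the origin, the first forward-backward map takes its values in a simplex with $2^d$ vertices. The second uses one more vertex. An evaluation will reveal at most one new vertex, so $2^d$ evaluations cannot tell the problems apart. The constants of the operators grow only polynomially in $d$.

Fix an integer $d\ge1$, and put $N=2^d$ and $\ell=6d$.

**Lemma 4.1.** *There are linearly independent vectors $y_1,\dots,y_N\in\mathcal H$, with span $E$, and a skew-adjoint operator $Z$ on $\mathcal H$ with range in $E$, such that*

(i) *$\|y_i\|^2=2$ and $\langle y_i,y_j\rangle\ge1$ for all $i,j$;*

(ii) *$\|Z\|\le\|I+Z\|\le\ell$;*

(iii) *$b_i:=(I+Z)y_i$ is orthogonal to $y_1,\dots,y_{i-1}$.*

*Proof.* Take orthonormal vectors $e_v$ indexed by the binary words $v$ of length $|v|\le d$. Identify $1,\dots,N$ with the words of length $d$ in lexicographic order. Write $i|k$ for the prefix of $i$ of length $k$, and $i_{k+1}$ for the next digit. Put

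$$y_i=e_\emptyset+\frac1{\sqrt d}\sum_{k=1}^de_{i|k},\qquad\tilde b_i=2\sqrt d\,e_i+2\sqrt d\sum_{\substack{0\le k<d\\ i_{k+1}=0}}\Big(1+\frac kd\Big)e_{(i|k)1}.$$

The $y_i$ are independent because $e_i$ occurs only in $y_i$. If the longest common prefix of $i$ and $j$ has length $k$, then $\langle y_i,y_j\rangle=1+k/d$. This proves (i).

When $i_{k+1}=0$, the word $(i|k)1$ is a prefix of $j$ exactly when $j>i$ and the longest common prefix has length $k$. Hence

$$\langle\tilde b_i,y_j\rangle=\begin{cases}0,&j<i,\\ \|y_i\|^2,&j=i,\\ 2\langle y_i,y_j\rangle,&j>i.\end{cases}$$

Define $Zy_i=P_E\tilde b_i-y_i$, and $Z=0$ on $E^\perp$. The last formula shows that $Z$ is skew-adjoint and proves (iii).

For (ii), let $y=\sum_it_iy_i$, and let $t(v)$ be the sum of the $t_i$ over the words $i$ with prefix $v$. Then $\sum_{v\ne\emptyset}t(v)^2\le d\|y\|^2$, and

$$\sum_it_i\tilde b_i=2\sqrt d\sum_it_ie_i+2\sqrt d\sum_{|v|<d}\Big(1+\frac{|v|}d\Big)t(v0)e_{v1}.$$

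The two terms have norms at most $2d\|y\|$ and $4d\|y\|$. Thus $\|I+Z\|\le6d$. Finally, $\|(I+Z)x\|^2=\|x\|^2+\|Zx\|^2$ for all $x$. □

Put $y_{N+1}=b_{N+1}=0$. For $1\le m\le N+1$, let $\Delta_m$ be the set of probability vectors in $\mathbb R^{N+1}$ supported on $\{1,\dots,m\}$. Define

$$C_i(x,\mu)=\langle b_i,x\rangle+\frac i{8N}-\frac1{16}\sum_{j>i}\mu_j\|y_i-y_j\|^2.$$

For each $x\in\mathcal H$ there is a $\mu\in\Delta_m$ with

$$\sum_i\mu_iC_i(x,\mu)\le C_k(x,\mu)\qquad\text{for all }k\le m. \tag{4.1}$$

Indeed, (4.1) is a variational inequality for a continuous map on a compact convex set, so Brouwer's theorem applies. Put $Y_m(x)=\sum_i\mu_iy_i$.

**Lemma 4.2.** *The map $Y_m$ is well defined and continuous. It depends only on $P_Ex$, and $\|Y_m(x)\|\le\sqrt2$. Moreover:*

(i) *$\frac1{16}\|Y_mx-Y_mx'\|^2\le-\langle(I+Z)(Y_mx-Y_mx'),x-x'\rangle$.*

(ii) *If $n\le m$ and $|\langle b_i,x\rangle|\le\frac1{16N}$ for all $i\ge n$, then $Y_m(x)=Y_n(x)$.*

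(iii) *$Y_N$ has a fixed point of norm at least $1$, and $Y_{N+1}$ has a fixed point of norm at most $\frac12$.*

*Proof.* We use the identity

$$\sum_{i<j}t_it_j\|y_i-y_j\|^2=\Big(\sum_it_i\Big)\Big(\sum_it_i\|y_i\|^2\Big)-\Big\|\sum_it_iy_i\Big\|^2. \tag{4.2}$$

Let $\mu,\mu'$ solve (4.1) at $x,x'$, and put $t=\mu-\mu'$. Then $\sum_it_i(C_i(x,\mu)-C_i(x',\mu'))\le0$. Since $\sum_it_i=0$, identity (4.2) turns this into (i). It follows that $Y_m(x)$ does not depend on the choice of $\mu$, and that $Y_m$ is Lipschitz. The other two initial assertions hold because $b_i\in E$ and $\|y_i\|\le\sqrt2$.

(ii) Let $\mu\in\Delta_n$ solve (4.1) with $n$ in place of $m$. For $k>n$,

$$C_k(x,\mu)-C_n(x,\mu)=\langle b_k-b_n,x\rangle+\frac{k-n}{8N}\ge0.$$

So $\mu$ also solves (4.1) for $m$.

(iii) By Brouwer's theorem, $Y_m$ has a fixed point $p=\sum_i\mu_iy_i$, where $\mu$ solves (4.1) at $p$. If $m=N$, Lemma 4.1(i) gives $\|p\|\ge1$. If $m=N+1$, take $k=N+1$ in (4.1). Since $\langle(I+Z)p,p\rangle=\|p\|^2$, identity (4.2) gives

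$$\|p\|^2+\frac1{8N}-\frac18\le\frac{N+1}{8N}.$$

Thus $\|p\|^2\le\frac14$. □

Next we realize $Y_m$, near the origin, as a forward-backward map with a bounded forward operator. Put

$$s=1+\lambda\sigma,\qquad h=s\ell,\qquad\chi(t)=\min\{1,\max\{0,2-t\}\}.$$

**Lemma 4.3.** *There are a continuous $(s-1)$-strongly monotone operator $B\colon\mathcal H\to\mathcal H$ and operators $A_m\colon\mathcal H\to\mathcal H$, $1\le m\le N+1$, such that*

$$\|A_mx\|\le200h,\qquad\|A_mx-A_mx'\|^2\le32s\ell^2\langle A_mx-A_mx',x-x'\rangle, \tag{4.3}$$

*and*

$$T^{(m)}x:=(I+B)^{-1}(I-A_m)x=\chi\Big(\frac{\|x\|}{4h}\Big)Y_m(x)+\phi(\|x\|)x. \tag{4.4}$$

*The scalar function $\phi$ is independent of $m$ and vanishes on $[0,8h]$.*

*Proof.* Define

$$Qy=s\Big[y+\chi\Big(\frac{\|y\|}4\Big)Zy+4\ell(y-P_2y)\Big],\qquad B=Q-I.$$

We check that $Q-sI$ is monotone. This is clear on $\{\|y\|\le4\}$ and on $\{\|y\|\ge8\}$. Let $y,y'$ lie in the region between them. Since $Z$ is skew-adjoint and $\|Zy'\|\le8\ell$,

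$$\big\langle\chi(\|y\|/4)Zy-\chi(\|y'\|/4)Zy',\,y-y'\big\rangle\ge-2\ell\|y-y'\|^2.$$

In that region $P_2=\frac12P_4$. So the term $4\ell(I-P_2)$ contributes at least $2\ell\|y-y'\|^2$, and Lemma 2.1 applies.

The middle term in the bracket is $3\ell$-Lipschitz, again by Lemma 2.1. Hence $Q$ is $8h$-Lipschitz. We also have

$$Qy=s(I+Z)y\quad(\|y\|\le2),\qquad Qy=\big((s+4h)\|y\|-8h\big)\frac y{\|y\|}\quad(\|y\|\ge8). \tag{4.5}$$

For $\|x\|\le136h$ put

$$Gx=\chi\Big(\frac{\|x\|}{4h}\Big)Y_m(x)+\frac{x-P_{8h}x}{16h},$$

and define $A_m=(I-Q\circ G)\circ P_{136h}$. Since $\|Gx\|\le8$ and $Q0=0$, we get $\|A_mx\|\le136h+64h$.

The second inequality in (4.3) says that $I-A_m/(16s\ell^2)$ is nonexpansive. By Lemma 2.1 it suffices to verify it on three regions. Note that

$$\|e-(x-x')\|\le\|x-x'\|\quad\text{implies}\quad\|e\|^2\le2\langle e,x-x'\rangle. \tag{4.6}$$

*Case 1:* $\|x\|,\|x'\|\le8h$. Put $S=-s(I+Z)Y_m$. Then $\|Sx\|\le2h$, and Lemma 4.2(i) gives

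$$\|Sx-Sx'\|^2\le16s\ell^2\langle Sx-Sx',x-x'\rangle.$$

Let $\theta=\chi(\|x\|/(4h))$ and $\theta'=\chi(\|x'\|/(4h))$. By (4.5),

$$A_mx-A_mx'=e+\theta(Sx-Sx'),\qquad e=x-x'+(\theta-\theta')Sx'.$$

The vector $e$ satisfies (4.6). The required inequality follows from $\|A_mx-A_mx'\|^2\le2\|e\|^2+2\theta\|Sx-Sx'\|^2$.

*Case 2:* $8h\le\|x\|,\|x'\|\le136h$. Here $Q\circ G$ is $\frac12$-Lipschitz. Apply (4.6) to $e=A_mx-A_mx'$.

*Case 3:* $\|x\|,\|x'\|\ge136h$. By (4.5), $A_mx=(112h-8s)x/\|x\|$. So $A_m$ is $P_{136h}$ times a constant in $(0,1)$, and it is firmly nonexpansive on this region.

Finally, $T^{(m)}x=Gx$ for $\|x\|\le136h$. For larger $\|x\|$, Case 3 and (4.5) give

$$T^{(m)}x=\Big(8+\frac{\|x\|-136h}{s+4h}\Big)\frac x{\|x\|}.$$

This proves (4.4). □

**Theorem 4.4.** *Let $q\ge2$ and $0<\varepsilon\le R/8$. If an integer $d\ge1$ satisfies*

$$32\beta\,(\sigma+1/\lambda)^{q-1}(6d)^q(2000\varepsilon)^{q-2}\le1, \tag{4.7}$$

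*then $\mathcal N(\varepsilon)>2^d$.*

*Proof.* Put $r=5\varepsilon$. For an orthogonal operator $U$ on $\mathcal H$ and $m\in\{N,N+1\}$, consider the problem with

$$\mathcal Ax=\frac r\lambda UA_m(U^{-1}x/r),\qquad\mathcal Bx=\frac r\lambda UB(U^{-1}x/r). \tag{4.8}$$

Its forward-backward map is $T_\lambda x=rUT^{(m)}(U^{-1}x/r)$. The argument has three parts.

*Claim 1. Both problems satisfy Assumptions 3.1, and their solutions are more than $2\varepsilon$ apart.*

The operator $\mathcal B$ is continuous and $\sigma$-strongly monotone. By (4.3),

$$\|\mathcal Ax-\mathcal Ax'\|^q\le\Big(\frac{400s\ell r}\lambda\Big)^{q-2}\frac{32s\ell^2}\lambda\langle\mathcal Ax-\mathcal Ax',x-x'\rangle.$$

So (4.7) gives (1.5). By (4.4), the solutions are the images under $rU$ of the fixed points in Lemma 4.2(iii). Their norms are at most $\sqrt2r\le R$, and their distance is at least $r/2>2\varepsilon$.

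Now fix a method with $N$ evaluations. After rescaling its queries and answers, we may take the forward-backward map to be $UT^{(m)}U^{-1}$.

Let $M>2N$. Choose orthonormal vectors $f_1,\dots,f_M$ such that

$$E_n:=\operatorname{span}\{y_1,\dots,y_n\}=\operatorname{span}\{f_1,\dots,f_n\}\qquad(n\le N),$$

and let $F$ be their span. Let $U$ be Haar distributed on the orthogonal group of $F$, independently of the seed, and equal to the identity on $F^\perp$. In an *auxiliary run*, we answer the $n$th query $x_n$ by $UT^{(n)}U^{-1}x_n$.

*Claim 2. If $M$ is large, then with probability at least $3/4$ the auxiliary run satisfies*

$$|\langle b_i,U^{-1}x_n\rangle|\le\frac{\|x_n\|}{128Nh}\qquad(1\le n\le N,\ i\ge n). \tag{4.9}$$

Put $v_n=U^{-1}P_Fx_n$ and $L_n=\operatorname{span}\{v_1,f_1,\dots,v_n,f_n\}$, with $L_0=E_0=\{0\}$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by the seed and by $v_1,Uf_1,\dots,v_n,Uf_n$. The $n$th auxiliary answer is

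$$\chi\Big(\frac{\|x_n\|}{4h}\Big)UY_n(v_n)+\phi(\|x_n\|)x_n,$$

and $Y_n(v_n)\in E_n$. By induction, this answer and $x_{n+1}$ are $\mathcal F_n$-measurable.

Each vector in the list $v_1,Uf_1,v_2,\dots$ is the value of $U^{-1}$ or $U$ at a point determined by the seed and the earlier vectors. Apply the invariance of Haar measure one vector at a time. Conditionally on $\mathcal F_{n-1}$, the operator $U$ is then known on $L_{n-1}$, and it is a uniformly distributed isometry from $F\ominus L_{n-1}$ onto $F\ominus UL_{n-1}$.

Let $\zeta_n$ be the normalized component of $v_n$ orthogonal to $L_{n-1}$, or $0$ if that component vanishes. Conditionally on $\mathcal F_{n-1}$, it is either zero or uniform on the unit sphere of $F\ominus L_{n-1}$. Hence

$$\delta^2:=\sum_{n=1}^N\|P_E\zeta_n\|^2\qquad\text{satisfies}\qquad\mathbb E\,\delta^2\le\frac{N^2}{M-2N}.$$

For large $M$, Markov's inequality gives $\delta\le1/(512N\ell h)$ with probability at least $3/4$.

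Assume that this event occurs. The nonzero $\zeta_k$ are orthonormal, and $v_n=e+\zeta$ with $e\in E_{n-1}$ and $\zeta\in\operatorname{span}\{\zeta_1,\dots,\zeta_n\}$. Thus $\|P_E\zeta\|\le\delta\|\zeta\|$ and

$$\|x_n\|\ge\|v_n\|\ge\|\zeta-P_E\zeta\|\ge\tfrac12\|\zeta\|.$$

For $i\ge n$ we have $b_i\in E$, $b_i\perp E_{n-1}$ and $\|b_i\|\le2\ell$. Therefore

$$|\langle b_i,U^{-1}x_n\rangle|=|\langle b_i,P_E\zeta\rangle|\le4\ell\delta\|x_n\|,$$

which gives (4.9).

*Claim 3. On one of the problems (4.8), the method succeeds with probability less than $2/3$.*

Assume (4.9), and let $m\in\{N,N+1\}$. If $\|x_n\|\le8h$, Lemma 4.2(ii) gives $T^{(m)}U^{-1}x_n=T^{(n)}U^{-1}x_n$. If $\|x_n\|>8h$, the same equality holds by (4.4). By induction, the runs on both problems coincide with the auxiliary run. They return the same point, and by Claim 1 it is within $\varepsilon$ of at most one solution.

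Averaged over $U$, the two success probabilities therefore sum to at most $1+\frac14<\frac43$. So for some $U$ and $m$ the success probability is less than $2/3$. □

**Theorem 4.5.** *Let $\mathcal A$ be monotone and satisfy (2.2) with $\Lambda\ge1$ and $0\le\kappa<1$. Let Assumptions 3.1(b) and (c) hold, and let $0<\varepsilon\le1$. Then the output of Algorithm 3.3 satisfies $\|\bar x-p^*\|\le\varepsilon$, and*

$$\log m\le C\big(\sqrt\Lambda\,\varepsilon^{-\kappa}+\log(1/\varepsilon)\big), \tag{4.10}$$

*where $C$ depends only on $\kappa,\tau,R$.*

*Proof.* Estimate (4.10) follows from the definition of $m$, because

$$4^J\le224K^2\Lambda_0/\tau,\qquad\log\frac1{1-\rho}=2^{J+1}\log\frac{4K}\tau.$$

For $0\le n<m$ put

$$z_n=x_n-p^*,\qquad w_n=Wx_n-Wp^*,\qquad u_n=x_n-T_\lambda x_n,\qquad f_n=\Big(\sum_{k>n}\gamma_k\Big)z_0.$$

Extend these sequences by zero to $\mathbb Z$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z;\mathcal H)$. Write $\Psi=\Psi(V)=\sum_jK^jD^{\nu_j}$, $\psi=\Psi(1)$ and $\mathcal E_j=\mathcal E_{\nu_j}$. Let $g_n=(\Psi z)_n$ for $n<m$ and $g_n=0$ for $n\ge m$. The recursion (3.1) says that

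$$g_n=\psi z_n-u_{n-1}+f_n\qquad(0\le n<m). \tag{4.11}$$

Since $2^j\ge j+1$ and $\sum_{k>n}\gamma_k\le2K^J\rho^n$, we have

$$\psi=\sum_{j=0}^JK^j\Big(\frac\tau{4K}\Big)^{2^j}\le\frac\tau2,\qquad\|f\|^2\le\frac{4K^{2J}R^2}{1-\rho}. \tag{4.12}$$

*Claim 1.* $\ \sum_{j=0}^JK^{2j}\mathcal E_j(z)\le2\|z\|^2+4K^2\|g\|^2$.

The term $j=0$ is at most $2\|z\|^2$ by (2.3). The function $\Psi(\zeta)$ is analytic with positive real part for $|\zeta|<1/\rho$. So $\Psi^{-1}$ is an absolutely convergent power series in $V$, and $z'=\Psi^{-1}g$ agrees with $z$ for $n<m$. Since $\nu_j=2\nu_{j-1}$, estimate (2.4) gives

$$\sum_{j=1}^JK^{2j}|\omega(t)|^{\nu_j}\le K^2\Big(\sum_{j=0}^JK^j|\omega(t)|^{\nu_j}\Big)^2\le2K^2|\Psi(e^{-it})|^2.$$

By Parseval's identity, $\sum_{j\ge1}K^{2j}\mathcal E_j(z')\le2K^2\|g\|^2$. Now apply Lemma 2.3(ii).

*Claim 2.* $\ \langle\Psi z,w\rangle\ge8\mathcal E_J(w)-\frac\tau8\big(\|z\|^2+\|u\|^2+\|f\|^2\big)-2m\eta$.

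Put $\eta_j=\eta(2K)^{-j}$ and $\Lambda_j=\Lambda_0(K/4)^j$. The choice of $K$ gives $(2K)^\kappa\le K/4$, so $\Lambda\eta_j^{-\kappa}\le\Lambda_j$.

For every $n\in\mathbb Z$ we have $w_n=W(p^*+z_n)-Wp^*$. We may therefore apply (2.2), with $\eta_j$, to each nonzero term in (2.3). There are at most $m$ such terms for $k=0$, and at most $2m$ for each $k\ge1$. Hence

$$\mathcal E_j(z,w)\ge\mathcal E_j(w)/\Lambda_j-m\eta_j.$$

Lemma 2.3(i) and Young's inequality now give

$$\langle D^{\nu_j}z,w\rangle\ge\frac{\mathcal E_j(w)}{2\Lambda_j}-2\nu_j^2\Lambda_j\mathcal E_j(z)-m\eta_j.$$

Put $\vartheta=\Lambda_04^{-J}\le\tau/(56K^2)$. Then $2K^j\nu_j^2\Lambda_j=\frac\vartheta2K^{2j}$ and $K^J/(2\Lambda_J)=1/(2\vartheta)\ge8$. Multiply by $K^j$, sum over $j$ and use Claim 1:

$$\langle\Psi z,w\rangle\ge8\mathcal E_J(w)-\vartheta\big(\|z\|^2+2K^2\|g\|^2\big)-2m\eta.$$

By (4.11), $\|g\|^2\le3(\|z\|^2+\|u\|^2+\|f\|^2)$. Since $7K^2\vartheta\le\tau/8$, the claim follows.

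*Claim 3.* $\ \|z\|^2\le m\varepsilon^2$.

For $\nu_J=\frac12$ we have $c_1=\rho/2\ge\frac14$. So (2.3) gives $\|w-V^{-1}w\|^2\le8\mathcal E_J(w)$. By (4.11), (2.1) and (4.12),

$$\begin{aligned}\langle\Psi z,w\rangle&=\psi\langle z,w\rangle-\langle u,w\rangle+\langle u,w-V^{-1}w\rangle+\langle f,w\rangle\\&\le-\frac\tau2\langle z,w\rangle-\frac14\|u\|^2+8\mathcal E_J(w)+\|f\|\|w\|.\end{aligned}$$

By (2.2), $\|w\|^2\le\Lambda_0(\langle z,w\rangle+m\eta)$. Thus

$$\|f\|\|w\|\le\frac\tau8\big(\langle z,w\rangle+m\eta\big)+\frac{2\Lambda_0}\tau\|f\|^2.$$

Combine these estimates with Claim 2 and with $\|z\|^2\le\langle z,w\rangle$. This gives

$$\frac\tau4\|z\|^2\le3m\eta+\frac{3\Lambda_0}\tau\|f\|^2.$$

By (4.12) and the choice of $\eta$ and $m$, we get $\|z\|^2/m\le\varepsilon^2/2+\varepsilon^2/2$.

Finally, convexity gives $\|\bar x-p^*\|^2\le\|z\|^2/m\le\varepsilon^2$. □

## 5. Applications

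### 5.1. Application to Hölder continuous monotone operators

**Corollary 5.1.** *Let $0<\alpha<1$ and $H>0$. Replace Assumption 3.1(a) by the condition that $\mathcal A$ is monotone and $(\alpha,H)$-Hölder, and let $\mathcal N_\alpha(\varepsilon)$ be the resulting complexity. There are $c,C>0$, depending only on $\alpha,H,\sigma,\lambda,R$, such that for all small $\varepsilon$,*

$$\exp\big(c\,\varepsilon^{-\frac{1-\alpha}{1+\alpha}}\big)\le\mathcal N_\alpha(\varepsilon)\le\exp\big(C\,\varepsilon^{-(1-\alpha)}\big).$$

*Proof.* The class contains every $(1+1/\alpha,H^{-1/\alpha})$-cocoercive operator, so Theorem 4.4 gives the lower bound. The upper bound follows from Lemma 2.2(ii) and Theorem 4.5. □

### 5.2. Application to cocoercive operators with a long step

A step size chosen without knowing $\beta$ may be much larger than $2\beta$. The next result gives the cost of keeping that step, even if $\beta$ is disclosed afterwards. All the problems involved have a monotone Lipschitz forward operator, as in [16].

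**Corollary 5.2.** *Let $q=2$, and fix $\lambda,\sigma,R$ and $0<\varepsilon\le\min\{1,R/8\}$. Then $\mathcal N(\varepsilon)=\exp(\Theta(\beta^{-1/2}))$ as $\beta\to0$.*

*Proof.* Condition (4.7) becomes $1152\beta(\sigma+1/\lambda)d^2\le1$. In (4.10) we have $\kappa=0$ and $\Lambda=2+\lambda/\beta$. □

### 5.3. Application to step size reduction and correction steps

We now show that the exponential cost is caused by the black-box restriction. We also show that it does not occur when $\mathcal A$ is a gradient.

**Proposition 5.3.** *Let $q>2$ and $\kappa=1-2/q$, and let Assumptions 3.1 hold. As $\varepsilon\to0$, a point within $\varepsilon$ of $p^*$ can be found with*

(a) *$O(\varepsilon^{-2\kappa}\log(1/\varepsilon))$ evaluations of $T_{\lambda'}$, for a suitable $\lambda'$ depending on $\varepsilon$;*

(b) *$O(\varepsilon^{-2})$ evaluations of $T_\lambda$ and $O(\varepsilon^{-2-2\kappa(q-1)}\log(1/\varepsilon))$ evaluations of $\mathcal A$;*

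(c) *$O(\varepsilon^{-q})$ evaluations of $T_\lambda$ alone, if $\mathcal A=\nabla f$ for a convex function $f$.*

*Proof.* We use the notation $z,u,w$ of Lemma 2.2.

(a) Let $x_0=0$ and $x_{n+1}=T_{\lambda'}x_n$. With $t=\|\mathcal Ax_n-\mathcal Ap^*\|$,

$$(1+\lambda'\sigma)^2\|z_{n+1}\|^2\le\|z_n\|^2+\lambda'^2t^2-2\lambda'\beta t^q\le\|z_n\|^2+\lambda'^2\Big(\frac{\lambda'}{2\beta}\Big)^{2/(q-2)}.$$

Summing the geometric series gives

$$\|z_n\|^2\le(1+\lambda'\sigma)^{-2n}R^2+\frac\beta\sigma\Big(\frac{\lambda'}{2\beta}\Big)^{1/\kappa}. \tag{5.1}$$

Take $\lambda'=2\beta\big(\sigma\varepsilon^2/(2\beta)\big)^\kappa$.

(b) We use an inexact relaxed Douglas–Rachford iteration (cf. [8]). Put $\xi_0=W0$. Given $\xi_k$, find $x_k$ with $\|Wx_k-\xi_k\|^2\le\tau\varepsilon^2/2$, and put $\xi_{k+1}=\xi_k-u_k/2$. By (2.1) and Young's inequality,

$$\|\xi_{k+1}-Wp^*\|^2\le\|\xi_k-Wp^*\|^2-\tau\|z_k\|^2+\tau\varepsilon^2/2.$$

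So the mean of $O(\varepsilon^{-2})$ points $x_k$ is within $\varepsilon$ of $p^*$. During these steps $\|\xi_k-Wp^*\|=O(1)$.

To find $x_k$, apply (a) with $\mathcal B$ replaced by $x\mapsto(x-\xi_k)/\lambda$, whose resolvents are explicit. The solution $W^{-1}\xi_k$ of this inner problem has norm $O(1)$. By Hölder continuity, an inner accuracy of order $\varepsilon^{q-1}$ suffices.

(c) Let $x_0=0$ and $x_{n+1}=x_n-\theta u_n$, with $0<\theta\le\frac14$. The function

$$\Theta(x)=\tfrac12\|x-p^*\|^2+\lambda\big(f(x)-f(p^*)-\langle\mathcal Ap^*,x-p^*\rangle\big)$$

is nonnegative and convex, its gradient is $Wx-Wp^*$, and $\Theta(0)=O(1)$. Convexity, (2.1) and Hölder continuity give

$$\begin{aligned}\frac{\Theta(x_{n+1})-\Theta(x_n)}\theta&\le-\langle u_n,w_{n+1}\rangle\\&\le-\tau\|z_n\|^2-\tfrac14\|u_n\|^2+\lambda\|u_n\|\big(\theta\|u_n\|/\beta\big)^{1/(q-1)}\\&\le-\tau\|z_n\|^2+C\theta^{2/(q-2)}.\end{aligned}$$

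Take $\theta$ to be a small multiple of $\varepsilon^{q-2}$, and average $O(\theta^{-1}\varepsilon^{-2})$ iterates. □

## 6. Numerical example

The following numbers come from evaluating the proved bounds. No computer experiment is involved.

**Example 6.1.** Let $q=4$, $\beta=\sigma=\lambda=R=1$ and $\varepsilon=10^{-10}$. Condition (4.7) reads $1.024\cdot10^{-11}(6d)^4\le1$, and it holds for $d=93$. Hence every black-box method for $T_1$ needs more than $2^{93}$ evaluations on some admissible problem.

With the step size $\lambda'=\sqrt2\cdot10^{-10}$, estimate (5.1) shows that $2^{38}$ plain forward-backward steps suffice on every admissible problem.

## 7. Conclusion

For a strongly monotone backward operator and a $(q,\beta)$-cocoercive forward operator with $q>2$, the fixed-step forward-backward map has black-box complexity $\exp(\Theta(\varepsilon^{-(1-2/q)}))$ in infinite dimensions. This limits how far methods such as (1.4) can be simplified. On this class, no choice of inertia, averaging, anchoring or randomization gives polynomial complexity once both the correction and the change of step size are removed.

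Two questions are not settled here. The exponents in Corollary 5.1 differ by the factor $1+\alpha$. Also, our construction uses a single step size, and we do not know whether the lower bound survives when the method may choose its steps in an interval $[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2$.

## References

1. Bauschke H. H. and Combettes P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
2. Bravo M., Cominetti R. and Lee J., *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).
3. Cai Y., Oikonomou A. and Zheng W., *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, arXiv:2206.05248 (2022).
4. Chen Z., *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905 (2026).
5. Hirsch M. D., Papadimitriou C. H. and Vavasis S. A., *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.
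6. Iutzeler F. and Hendrickx J. M., *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw. **34** (2019), 383–405.
7. Kwapień S. and Pełczyński A., *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.
8. Lions P. L. and Mercier B., *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.
9. Lorenz D. A. and Pock T., *An inertial forward-backward algorithm for monotone inclusions*, J. Math. Imaging Vision **51** (2015), 311–325.
10. Lubich C., *Discretized fractional calculus*, SIAM J. Math. Anal. **17** (1986), 704–719.
11. Malitsky Y. and Tam M. K., *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451–1472.
12. Mann W. R., *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.
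13. Matignon D., *Stability results for fractional differential equations with applications to control processing*, in: Computational Engineering in Systems Applications, Vol. 2, 1996, 963–968.
14. Mu Z. and Peng Y., *A note on the inertial proximal point method*, Stat. Optim. Inf. Comput. **3** (2015), 241–248.
15. Nemirovsky A. S. and Yudin D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. Okeke C. C. and Bello A. U., *Strong convergence method for a monotone inclusion problem with alternating inertial steps*, Acta Math. Univ. Comenianae **92** (2023), 65–90.
17. Park J. and Ryu E. K., *Exact optimal accelerated complexity for fixed-point iterations*, in: Proc. 39th International Conference on Machine Learning, 2022.
18. Passty G. B., *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl. **72** (1979), 383–390.
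19. Shehu Y., *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373 (2026).
20. Tseng P., *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.
21. Woodworth B. and Srebro N., *Lower bound for randomized first order convex optimization*, arXiv:1709.03594 (2017).
22. Zames G. and Falb P. L., *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
23. Zhang C. and Wang Y., *Proximal algorithm for solving monotone variational inclusion*, Optimization **67** (2018), 1197–1209.
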